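\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\title{H\"older exponents of tilt stability for semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Pan and Bi gave a kernel condition that is sufficient, and under further hypotheses necessary, for tilt stability of a class of semidefinite programs (SDPs). This paper asks how much stability remains when the condition fails but the solution stays unique under all small tilts. For convex SDPs with $\mathcal C^4$ data and constraint nondegeneracy, we show that H\"older continuity of the solution map with an exponent above $1/3$ forces Lipschitz continuity. The threshold is exact: the optimal exponents of nondegenerate linear SDPs are precisely $1$ and the rational numbers in $(0,1/3]$. When nondegeneracy is relaxed to strict feasibility and uniqueness of the multiplier, every rational number in $(0,1]$ occurs. We also prove that the smallest exponent of a strictly feasible linear SDP of order $n$ is $2^{-\Theta(n^2)}$, far below the exponent $2^{-n}$ that Sturm's error bound gives at each fixed tilt. This order is attained by nondegenerate programs with coefficients in $\{0,\pm1\}$, whose solution map is calm at every small tilt and for which the kernel condition fails along a single line.
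\end{abstract}

\section{Introduction}\label{sec1}

A minimizer is tilt-stable, in the sense of Poliquin and Rockafellar \cite{PR98}, if it moves in a single-valued and Lipschitz way when a small linear term is added to the objective. For convex functions this amounts to uniform quadratic growth \cite{DL13}. Zheng and Ng \cite{ZN15} studied the H\"older version of the property and related it to uniform growth of higher order.

For semidefinite programs (SDPs), the Lipschitz property is well understood under constraint nondegeneracy. In that case Sun \cite{Sun06} proved that the strong second-order sufficient condition (SSOSC) is equivalent to strong regularity of the KKT system, and both are equivalent to tilt stability \cite{MNR15}. Chan and Sun \cite{CS08} treated linear SDPs, and Ding, Sarabi and Wang \cite{DSW25} a class of matrix optimization problems. Criteria that avoid nondegeneracy were found in \cite{GM15} for nonlinear programs, in \cite{BGM19} for a single second-order cone, and in \cite{MTW25} for a class of composite problems.

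The known H\"older estimates for linear SDPs mostly compare a perturbed point with one fixed solution. Sturm's error bound \cite{Sturm00} (see also \cite[Section 4.5]{DW17}) implies that a unique solution of a strictly feasible linear SDP of order $n$ moves by $O(\|v\|^{2^{-n}})$ under a small tilt $v$. Exponents that are exponentially small in $n$ come from repeated squaring, as in Sturm's example and in Khachiyan's \cite{PT21}. Chen, Ma and Sun \cite{CMS25} used the same device to show that projections onto spectrahedra can have exponentially small orders of semismoothness. Real algebraic geometry gives estimates of wider scope, but with exponents $2^{-O(n^2)}$ \cite{BMN22,BMN24}. The algebraic degree of an SDP can indeed be $2^{\Omega(n^2)}$ \cite{FS18}, although Sturm's bound shows that a large degree need not produce an equally small exponent. Tilt stability compares two moving solutions, and Sturm's bound does not cover such a comparison.

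Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, and let $\mathbb S^n_+$ be its positive semidefinite cone. We consider the problem
\begin{equation}\label{nsdp}
\min_{x\in\mathbb X}\big\{\varphi(x)\ \ {\rm s.t.}\ \ g(x)\in\mathbb S^n_+\big\},
\end{equation}
where $\varphi:\mathbb X\to\mathbb R$ and $g:\mathbb X\to\mathbb S^n$ are of class $\mathcal C^2$, $\varphi$ is convex, and $\langle S,g(\cdot)\rangle$ is concave for each $S\in\mathbb S^n_+$. Linear equations can be included by restricting $\mathbb X$. Our main object is the linear SDP of order $n$,
\begin{equation}\label{lsdp}
\min_{x\in\mathbb X}\big\{\langle c,x\rangle\ \ {\rm s.t.}\ \ g(x):=\mathcal Bx-B\in\mathbb S^n_+\big\}.
\end{equation}
Suppose that \eqref{nsdp} is strictly feasible and that a solution $x^*$ has a unique multiplier $S^*$. Liu, Pan and Bi \cite[Theorem 3.2 and Corollary 3.2]{LPB24} proved that $x^*$ is tilt-stable if
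\begin{equation}\label{kernel}
{\rm Ker}\,\nabla^2\varphi(x^*)\cap\widehat\Upsilon=\{0\},\qquad
\widehat\Upsilon:=\big\{w\in\mathbb X\ |\ (g'(x^*)w)S^*=0\big\}.
\end{equation}
They also gave a converse for a class of affine mappings $g$ \cite[Theorem 3.4]{LPB24}. One may try to improve these results in two ways. The converse might follow from less than Lipschitz continuity. In the other direction, a reasonable H\"older estimate might survive when \eqref{kernel} fails by only one dimension and the tilted solutions are still unique.

We determine how far each improvement can go. Section \ref{sec3.1} shows that, for nondegenerate problems with $\mathcal C^4$ data, any H\"older exponent above $1/3$ implies tilt stability, and implies \eqref{kernel} if $g$ is affine. Section \ref{sec3.2} turns a quadratic matrix equation into a nondegenerate linear SDP with $\dim\widehat\Upsilon=1$ whose exponent can be computed exactly. In Section \ref{sec3.3} we fit $N^2$ successive squarings into such a program of order $4N+1$, for $N\ge2$, and obtain the exponent
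\[
\frac1{2^{N^2+1}+1}.
\]
This is the worst possible order, up to a constant factor in the logarithm. It occurs even though the solution map obeys a Lipschitz estimate at each individual small tilt. Section \ref{sec3.4} lists all the exponents of strictly feasible linear SDPs whose solution is unique under small tilts. They form the set $\{1\}\cup(\mathbb Q\cap(0,1/3])$ under nondegeneracy and the set $\mathbb Q\cap(0,1]$ without it. We are not aware of an earlier description of either set, or of an example in which perturbing only the objective gives an exponent below $2^{-O(n)}$.

\section{Notation and preliminaries}\label{sec2}

The Euclidean space $\mathbb X$ has dimension $m\ge1$ and is identified with $\mathbb R^m$ when coordinates are needed. Matrices carry the trace inner product and the Frobenius norm. We write $[k]:=\{1,\ldots,k\}$, and $e_i$ denotes a coordinate vector. The adjoint of $g'(x)$ is $\nabla g(x)$. The notation $a\lesssim b$ means that $a\le Cb$, where $C$ may depend on the program but not on the points or tilts under consideration. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

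Let $\Gamma$ be the feasible set of \eqref{nsdp}, and put
\[
{\rm Sol}(v):=\mathop{\arg\min}_{x\in\Gamma}\big\{\varphi(x)-\langle v,x\rangle\big\}.
\]
A multiplier for $x\in\Gamma$ and the tilt $v$ is a matrix $S\in\mathbb S^n_+$ with $g(x)S=0$ and $\nabla g(x)S=\nabla\varphi(x)-v$. The sign is opposite to that in \cite{LPB24}, and $v=0$ is understood if no tilt is named. If a multiplier exists, then $x\in{\rm Sol}(v)$. The converse holds when the problem is strictly feasible, that is, when $g(\widehat x)\succ0$ for some $\widehat x$. For the linear SDP \eqref{lsdp}, every such multiplier satisfies
\begin{equation}\label{gapid}
\langle S,g(x')\rangle=\langle c-v,x'-x\rangle\qquad\forall x'\in\mathbb X.
\end{equation}

\subsection{H\"older tilt stability}\label{sec2.1}

\begin{definition}\label{def-holder}
A solution $x^*$ of \eqref{nsdp} is tilt-unique if ${\rm Sol}(v)$ is a singleton $\{x(v)\}$ for all $v$ near $0$. It is $\theta$-tilt-stable, where $\theta\in(0,1]$, if in addition
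\[
\|x(v)-x(v')\|\lesssim\|v-v'\|^\theta\qquad\text{for all $v,v'$ near $0$}.
\]
The exponent $\theta^*$ of $x^*$ is the supremum of all such $\theta$.
\end{definition}

Since the problem is convex, $1$-tilt stability is the usual tilt stability. We call $x(\cdot)$ calm at $v$ if there is $\kappa_v$ with $\|x(v')-x(v)\|\le\kappa_v\|v'-v\|$ for all $v'$ near $v$.

All our upper bounds on $\theta^*$ come from the next lemma. It is one direction of the known link between H\"older stability and uniform growth; compare \cite{ZN15}.

\begin{lemma}\label{flat}
Let $\varrho>1$ and $C>0$. Suppose that $v^k\to0$, $x^k\in{\rm Sol}(v^k)$ and $\widetilde x^k\in\Gamma$ satisfy $0<\|\widetilde x^k-x^k\|\to0$ and
\[
\varphi(\widetilde x^k)-\varphi(x^k)-\langle v^k,\widetilde x^k-x^k\rangle\le C\|\widetilde x^k-x^k\|^\varrho .
\]
Then no solution of \eqref{nsdp} is $\theta$-tilt-stable with $\theta>1/(\varrho-1)$.
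\end{lemma}
\begin{proof}
Assume $\theta$-tilt stability. Put $s_k:=\|\widetilde x^k-x^k\|$, $d^k:=(\widetilde x^k-x^k)/s_k$ and $\varepsilon_k:=2Cs_k^{\varrho-1}$. For large $k$, let $\overline x^k:=x(v^k+\varepsilon_kd^k)$. The optimality of $x^k$, followed by that of $\overline x^k$, gives
\begin{align*}
-\varepsilon_k\langle d^k,\overline x^k-x^k\rangle
&\le\varphi(\overline x^k)-\varphi(x^k)-\langle v^k+\varepsilon_kd^k,\overline x^k-x^k\rangle\\
&\le\varphi(\widetilde x^k)-\varphi(x^k)-\langle v^k+\varepsilon_kd^k,\widetilde x^k-x^k\rangle
\le-\varepsilon_ks_k/2 .
\end{align*}
Hence $s_k/2\le\|\overline x^k-x^k\|\lesssim s_k^{\theta(\varrho-1)}$, which forces $\theta(\varrho-1)\le1$.
\end{proof}

\subsection{Constraint nondegeneracy and local reduction}\label{sec2.2}

Let $x^*$ be a solution of \eqref{nsdp}, and let $n_0:=\dim{\rm Ker}\,g(x^*)$. After an orthogonal change of basis, split $g$ into blocks $g_{ij}$, $i,j\in[2]$, such that $g_{11}(x^*)\succ0$ and the other blocks vanish at $x^*$. The solution $x^*$ is called nondegenerate if $g_{22}'(x^*)$ maps $\mathbb X$ onto $\mathbb S^{n_0}$. This is the usual constraint nondegeneracy. It implies that the problem is strictly feasible and that $x^*$ has a unique multiplier $S^*={\rm BlkDiag}(0,S^*_{22})$; see \cite[Section 5.3]{BS00}.

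We use the standard reduction to the Schur complement
\[
G(x):=g_{22}(x)-g_{21}(x)g_{11}(x)^{-1}g_{12}(x).
\]
Near $x^*$, a point $x$ is feasible exactly when $G(x)\succeq0$. We have $G(x^*)=0$ and $G'(x^*)=g_{22}'(x^*)$. For each vector $u$, the function $u^\top G(x)u=\min_{u'}(u';u)^\top g(x)(u';u)$ is concave near $x^*$. If $x^*$ is nondegenerate, the inverse function theorem provides a local diffeomorphism $\Psi$, as smooth as $g$, such that
\begin{equation}\label{chart}
\Psi:\mathbb S^{n_0}\times{\rm Ker}\,G'(x^*)\to\mathbb X,\qquad \Psi(0,0)=x^*,\qquad G(\Psi(Y,\omega))=Y.
\end{equation}
Let $\Pi$ be the orthogonal projector onto ${\rm Ker}\,S^*_{22}$. We shall use the feasible points
\begin{equation}\label{xs}
x_s:=\Psi(s\Pi,0)\qquad\text{for small }s>0.
\end{equation}

\subsection{Semialgebraic properties of linear SDPs}\label{sec2.3}

We need the following effective \L ojasiewicz inequality of Basu and Mohammad-Nezhad.

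\begin{lemma}\label{loj}
(see \cite[Theorem 1]{BMN24}) Let $A\subset\mathbb R^k$ be compact, and let $f_1,f_2:A\to\mathbb R$ be continuous with $f_1^{-1}(0)\subset f_2^{-1}(0)$. Suppose that $A$ and the graphs of $f_1,f_2$ are given by quantifier-free formulas in finitely many real polynomials of degree at most $d$, where $d\ge2$. Then $|f_2|^\nu\lesssim|f_1|$ on $A$, with $\nu=(8d)^{2(k+7)}$.
\end{lemma}

\begin{lemma}\label{basic}
Let $x^*$ be a tilt-unique solution of a strictly feasible linear SDP \eqref{lsdp}. Then
\begin{itemize}
\item[(i)] $m\le n^2$, the map $x(\cdot)$ is continuous near $0$, and the multipliers for $x(v)$ and $v$ are uniformly bounded for $v$ near $0$;
\item[(ii)] $\theta^*$ is a positive rational number, and $x^*$ is $\theta^*$-tilt-stable.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(i)} If $\mathcal Bw=0$ for some $w\ne0$, the line $x^*+\mathbb Rw$ is feasible, and $x^*$ cannot be the unique solution. So $\mathcal B$ is injective and $m\le n^2$. The set ${\rm Sol}(v)$ is the subdifferential of the support function of $\Gamma$ at $v-c$. It is single-valued near $0$, hence continuous there by \cite[Theorems 25.1 and 25.5]{Rock70}. The bound on the multipliers follows from \eqref{gapid} with a strictly feasible $x'$.

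\noindent{\bf(ii)} For small $\rho,\varepsilon>0$, define
\[
\omega(\rho,\varepsilon):=\max\big\{\|x(v)-x(v')\|\ \big|\ \|v\|\le\rho,\ \|v'\|\le\rho,\ \|v-v'\|\le\varepsilon\big\}.
\]
This function is semialgebraic and tends to $0$ with $\varepsilon$. Hence $P(\rho,\varepsilon,\omega(\rho,\varepsilon))=0$ for some nonzero polynomial $P$; see \cite[Chapter 2]{BCR98}. For all small $\rho>0$, the polynomial $P(\rho,\cdot,\cdot)$ is nonzero. If $x(\cdot)$ is constant near $0$, then $\theta^*=1$. Otherwise the Puiseux expansion gives $\omega(\rho,\varepsilon)=(c_\rho+o(1))\varepsilon^{\theta_\rho}$ with $c_\rho,\theta_\rho>0$. After this substitution, two monomials of $P(\rho,\cdot,\cdot)$ must have the same order in $\varepsilon$. Thus $\theta_\rho$ is a quotient of two integers in $[\deg P]$. Since $\theta_\rho$ is monotone in $\rho$ and takes finitely many values, it is constant for small $\rho$, and $\theta^*=\min\{1,\theta_\rho\}$ is attained.
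\end{proof}

\section{H\"older tilt stability of SDPs}\label{sec3}

\subsection{Necessary characterization for exponents above $1/3$}\label{sec3.1}

We start with the range of exponents in which the kernel condition remains necessary.

\begin{theorem}\label{gap}
Let $\varphi$ and $g$ in \eqref{nsdp} be of class $\mathcal C^4$. Let $x^*$ be a nondegenerate solution with multiplier $S^*$, and put $\mathcal L:=\varphi-\langle S^*,g(\cdot)\rangle$. If $x^*$ is $\theta$-tilt-stable for some $\theta>1/3$, then
\begin{equation}\label{kernelL}
{\rm Ker}\,\nabla^2\mathcal L(x^*)\cap\widehat\Upsilon=\{0\},
\end{equation}
and $x^*$ is tilt-stable. For affine $g$, condition \eqref{kernelL} is the same as \eqref{kernel}.
\end{theorem}
\begin{proof}
We use the notation of Section \ref{sec2.2}. The function $\Lambda:=\varphi-\langle S^*_{22},G(\cdot)\rangle$ is convex and $\mathcal C^4$ near $x^*$. It satisfies $\nabla\Lambda(x^*)=0$ and
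\[
\langle w,\nabla^2\Lambda(x^*)w\rangle=\langle w,\nabla^2\mathcal L(x^*)w\rangle
+2\big\|g_{11}(x^*)^{-1/2}(g_{12}'(x^*)w)(S^*_{22})^{1/2}\big\|^2 .
\]
Both terms on the right are nonnegative. Therefore $w\in{\rm Ker}\,\nabla^2\mathcal L(x^*)\cap\widehat\Upsilon$ if and only if
\begin{equation}\label{flatw}
(G'(x^*)w)S^*_{22}=0\quad{\rm and}\quad\langle w,\nabla^2\Lambda(x^*)w\rangle=0 .
\end{equation}

\noindent{\bf Step 1: to prove \eqref{kernelL}.}
Suppose that $w\ne0$ satisfies \eqref{flatw}. Write $w=\Psi'(0,0)(W,\omega)$, so that $W=G'(x^*)w$, and scale $w$ to have $\|W\|\le1$. Since $WS^*_{22}=0$, we have $W=\Pi W\Pi$ and $\Pi+W\succeq0$. Thus the point $x_s$ in \eqref{xs} and the point
\[
\widetilde x_s:=\Psi(s\Pi+sW,s\omega)=x_s+sw+O(s^2)
\]
are feasible, and $\varphi=\Lambda$ at both. Put $v_s:=\nabla\Lambda(x_s)$, which tends to $0$ with $s$. Since $\Lambda$ is convex and $\varphi\ge\Lambda$ on $\Gamma$ near $x^*$, the point $x_s$ is a local minimizer of $\varphi-\langle v_s,\cdot\rangle$ on $\Gamma$. By convexity, $x_s\in{\rm Sol}(v_s)$.

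The function $\psi(x,d):=\langle d,\nabla^2\Lambda(x)d\rangle$ is $\mathcal C^2$ and nonnegative near $(x^*,w)$, where it vanishes. Hence $\psi(x,d)\lesssim\|x-x^*\|^2+\|d-w\|^2$ near that point. By Taylor's formula, for some $\overline x_s$ between $x_s$ and $\widetilde x_s$,
\[
\varphi(\widetilde x_s)-\varphi(x_s)-\langle v_s,\widetilde x_s-x_s\rangle
=\frac{s^2}2\,\psi\Big(\overline x_s,\frac{\widetilde x_s-x_s}s\Big)=O(s^4).
\]
As $\|\widetilde x_s-x_s\|\asymp s$, Lemma \ref{flat} with $\varrho=4$ contradicts $\theta>1/3$.

\medskip\noindent{\bf Step 2: to deduce tilt stability.}
By Step 1, $\nabla^2\Lambda(x^*)$ is positive definite on the subspace $\{w\,|\,(G'(x^*)w)S^*_{22}=0\}$. This is the SSOSC. By \cite[Theorem 4.1]{Sun06}, the SSOSC and nondegeneracy make the KKT system strongly regular. So the tilted problem has a KKT pair that is Lipschitz in $v$ near $0$. By convexity its first component is $x(v)$.
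\end{proof}

\begin{remark}
For $\theta=1$, Theorem \ref{gap} is the known necessity of the SSOSC under nondegeneracy \cite{MNR15}. The additional content is the range $1/3<\theta<1$. The proof uses the convexity of $\varphi$ on a full neighborhood of $x^*$, as is assumed in the sufficient conditions of \cite{LPB24}, to remove the third-order term.
\end{remark}

\subsection{A class of nondegenerate linear SDPs}\label{sec3.2}

Let $M\ge2$ and $a\in[M-1]$. Consider linear maps
\[
U:\mathbb R^M\to\mathbb R^{N\times h},\qquad V:\mathbb R^M\to\mathbb R^{h\times r},\qquad L:\mathbb R^M\to\mathbb R^{N\times r}
\]
with $\|V(y)\|=\|y\|$ for all $y$, and define the residual
\[
R(y):=L(y)-U(y)V(y).
\]

\begin{definition}\label{def-index}
The system $(U,V,L,a)$ has index $\ell\ge1$ if the following conditions hold.
\begin{itemize}
\item[{\bf(A)}] For all $y\ne0$ near $0$, we have $R(y)\ne0$ and $|y_a|^\ell\lesssim\|R(y)\|$.
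\item[{\bf(B)}] There is a sequence $y^k\to0$ with $y^k_a>0$, $|y^k_{a+1}|\le y^k_a/2$ and $\|R(y^k)\|\lesssim(y^k_a)^\ell$.
\end{itemize}
\end{definition}

To such a system we attach a linear SDP of order $h+N+r+2$. Its variable is $x=(z,Z,E)$, where $z=(y,t)\in\mathbb R^M\times\mathbb R$, $Z\in\mathbb S^r$ and $E\in\mathbb R^{r\times2}$. The program is
\begin{equation}\label{model}
\min\ {\rm tr}\,Z\quad{\rm s.t.}\quad
g(x):=\begin{pmatrix}
I_h&U(y)^\top&V(y)&0\\
U(y)&(1+t)I_N&L(y)&0\\
V(y)^\top&L(y)^\top&Z&E\\
0&0&E^\top&T(z)
\end{pmatrix}\succeq0,
\end{equation}
where
\[
T(z):=\begin{pmatrix}y_a+t&y_{a+1}\\ y_{a+1}&y_a-t\end{pmatrix}.
\]
After $Z$ is eliminated, the objective has curvature of order $1$ in $y$ and of order $\|R(y)\|^2$ in $t$. The block $T$ imposes $|t|\le y_a$, and so cuts the flat line $y=0$ down to a point. The variable $E$ serves to make the program nondegenerate.

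\begin{proposition}\label{transfer}
Suppose that $(U,V,L,a)$ has index $\ell$. Then $x^*=0$ solves \eqref{model}, and
\begin{itemize}
\item[(i)] $x^*$ is nondegenerate, its multiplier has rank $r$, and $\dim\widehat\Upsilon=1$;
\item[(ii)] $x^*$ is tilt-unique, and $x(\cdot)$ is calm at every $v$ near $0$;
\item[(iii)] $\theta^*=1/(2\ell+1)$.
\end{itemize}
\end{proposition}
\begin{proof}
The origin is feasible, and it is optimal because $Z\succeq0$ on $\Gamma$. The kernel of $g(0)$ is spanned by the last $r+2$ coordinate vectors, and the corresponding block of $g(x)$ ranges over all of $\mathbb S^{r+2}$. So $x^*$ is nondegenerate. Its multiplier is $S^*={\rm BlkDiag}(0,0,I_r,0)$. A direction $(y,t,Z,E)$ lies in $\widehat\Upsilon$ exactly when $V(y)$, $L(y)$, $Z$ and $E$ vanish. Since $V$ is injective, $\widehat\Upsilon$ is the $t$-axis. This proves (i). We prove (ii) and (iii) in four steps.

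\medskip\noindent{\bf Step 1: to eliminate $Z$ and $E$.}
Define
\[
P(z):=\begin{pmatrix}I_h&U(y)^\top\\U(y)&(1+t)I_N\end{pmatrix},\quad
Y(z):=\begin{pmatrix}V(y)\\L(y)\end{pmatrix},\quad
\Phi(z):=Y(z)^\top P(z)^{-1}Y(z).
\]
Let $\mathbb B$ be a small closed ball about $z=0$ on which $\frac12I\preceq P(z)\preceq2I$, and put $K:=\{z\in\mathbb B\,|\,T(z)\succeq0\}$. For $z\in\mathbb B$, the point $x$ is feasible if and only if
\[
\Xi:=\begin{pmatrix}Z-\Phi(z)&E\\E^\top&T(z)\end{pmatrix}\succeq0 .
\]
For a small tilt $v=(v_z,v_Z,v_E)$, put $\Sigma:=I_r-v_Z$ and $H:=\frac12\Sigma^{-1}v_E$. We may assume that $\frac12I\preceq\Sigma\preceq2I$. Define a function $f_\Sigma$ and a vector $b$ by
\[
f_\Sigma(z):=\langle\Sigma,\Phi(z)\rangle,\qquad
\langle b,z\rangle:=\langle v_z,z\rangle+\langle H^\top\Sigma H,T(z)\rangle .
\]
The triple $(\Sigma,H,b)$ is smooth in $v$ and equals $(I_r,0,0)$ at $v=0$. Expanding the last term below verifies that
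\[
{\rm tr}\,Z-\langle v,x\rangle=f_\Sigma(z)-\langle b,z\rangle
+\big\langle\Sigma,[\,I_r\ \ {-H}\,]\,\Xi\,[\,I_r\ \ {-H}\,]^\top\big\rangle .
\]
For $\Xi\succeq0$ that term is nonnegative. It vanishes exactly when $\Xi\,[\,I_r\ \ {-H}\,]^\top=0$, that is, when
\begin{equation}\label{ZE}
E=HT(z),\qquad Z=\Phi(z)+HT(z)H^\top .
\end{equation}
These values are feasible for every $z\in K$. Hence the tilted problem, restricted to $z\in\mathbb B$, is solved precisely by \eqref{ZE} with $z$ a solution of
\begin{equation}\label{reduced}
\min_{z\in K}\big\{f_\Sigma(z)-\langle b,z\rangle\big\}.
\end{equation}

\noindent{\bf Step 2: to estimate the curvature of $f_\Sigma$.}
Take $z=(y,t)$ and $z'=(y',t')$ in $\mathbb B$, and write $z'-z=(\eta,\tau)$. Put $J=(J_1;J_2):=P(z)^{-1}Y(z)$. Block elimination gives
\[
J_2=\big((1+t)I_N-U(y)U(y)^\top\big)^{-1}R(y),
\]
so $\|J_2\|\asymp\|R(y)\|$. Since $Y(z)=P(z)J$, we have
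\[
W:=Y(z')-P(z')J=\begin{pmatrix}V(\eta)-U(\eta)^\top J_2\\ L(\eta)-U(\eta)J_1-\tau J_2\end{pmatrix}.
\]
If $\mathbb B$ is small enough, the upper block has norm between $\|\eta\|/2$ and $2\|\eta\|$. The lower block differs from $-\tau J_2$ by $O(\|\eta\|)$. Therefore $\|W\|\asymp\|\eta\|+|\tau|\,\|R(y)\|$. Next,
\[
W^\top P(z')^{-1}W=\Phi(z')-\big[J^\top Y(z')+Y(z')^\top J-J^\top P(z')J\big].
\]
The bracket is affine in $z'$ and the left side is $O(\|z'-z\|^2)$. So the bracket is the linearization of $\Phi$ at $z$. Taking the inner product with $\Sigma$, we obtain
\begin{equation}\label{bregman}
f_\Sigma(z')-f_\Sigma(z)-\langle\nabla f_\Sigma(z),z'-z\rangle\asymp\|\eta\|^2+\tau^2\|R(y)\|^2,
\end{equation}
uniformly in $z$, $z'$ and $\Sigma$. In particular, $f_\Sigma$ is convex on $\mathbb B$.

\medskip\noindent{\bf Step 3: to prove uniqueness, H\"older continuity and calmness.}
Let $z$ and $z'$ solve \eqref{reduced} for the tilts $v$ and $v'$. Their optimality conditions are
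\[
\langle\nabla f_\Sigma(z)-b,z'-z\rangle\ge0,\qquad\langle\nabla f_{\Sigma'}(z')-b',z'-z\rangle\le0.
\]
Since $\nabla f_\Sigma(z')$ is linear in $\Sigma$, they imply
\[
\langle\nabla f_\Sigma(z')-\nabla f_\Sigma(z),z'-z\rangle\lesssim\|v'-v\|\,\|z'-z\|.
\]
Applying \eqref{bregman} to the pairs $(z,z')$ and $(z',z)$ now gives
\begin{equation}\label{key}
\|\eta\|^2+\tau^2\big(\|R(y)\|^2+\|R(y')\|^2\big)\lesssim\|v'-v\|\,\|z'-z\|.
\end{equation}
On $K$ we have $|t|\le y_a$, so $|\tau|\le y_a+y'_a$. By condition (A), $|\tau|^{2\ell}\lesssim\|R(y)\|^2+\|R(y')\|^2$. The left side of \eqref{key} is thus at least a constant multiple of $\|z'-z\|^{2\ell+2}$, and
\[
\|z'-z\|\lesssim\|v'-v\|^{1/(2\ell+1)}.
\]
Taking $v'=v$ shows that \eqref{reduced} has a unique solution $z(v)$. As $z(0)=0$, this solution is interior to $\mathbb B$ for small $v$. By convexity, the point given by $z(v)$ and \eqref{ZE} is then the unique solution of the tilted problem on all of $\Gamma$. The formulas \eqref{ZE} are smooth in $(z,v)$, so $x^*$ is $\frac1{2\ell+1}$-tilt-stable.

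Now fix $v$, and let $(y,t)=z(v)$. If $y\ne0$, then $R(y)\ne0$ by (A). If $y=0$, then $t=0$ and $|\tau|\le y_a'\le\|\eta\|$. In both cases the left side of \eqref{key} is at least $c_v\|z'-z\|^2$ for some $c_v>0$ independent of $v'$. Hence $x(\cdot)$ is calm at $v$.

\medskip\noindent{\bf Step 4: to show that the exponent is optimal.}
With $y^k$ as in (B), put $z^k:=(y^k,0)$ and $\widetilde z^k:=(y^k,y^k_a/2)$. Both points belong to $K$ for large $k$. Let
\[
x^k:=(z^k,\Phi(z^k),0),\qquad\widetilde x^k:=(\widetilde z^k,\Phi(\widetilde z^k),0),\qquad v^k:=(\nabla f_{I_r}(z^k),0,0).
\]
Then $v^k\to0$, $x^k=x(v^k)$, $\widetilde x^k\in\Gamma$ and $\|\widetilde x^k-x^k\|\asymp y^k_a$. By \eqref{bregman} and (B),
\[
{\rm tr}\,\Phi(\widetilde z^k)-{\rm tr}\,\Phi(z^k)-\langle v^k,\widetilde x^k-x^k\rangle\lesssim(y^k_a)^{2\ell+2}.
\]
Lemma \ref{flat} with $\varrho=2\ell+2$ yields $\theta^*\le1/(2\ell+1)$.
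\end{proof}

The next lemma computes the index when the entries of $R$ form a chain of equations.

\begin{lemma}\label{chain}
Suppose that $R(y)$ has $M$ entries, which can be listed as $R_k(y)=y_{k+1}-q_k(y)$ for $k\in[M]$, where each $q_k$ is a quadratic form and $y_{M+1}:=0$. Then the equations $R_1=\cdots=R_{M-1}=0$ define near $0$ a smooth curve $\gamma(s)$ with $\gamma_1(s)=s$. Suppose further that, for some $\alpha\ge\beta>0$ and all small $s$,
\[
\|R(\gamma(s))\|\asymp|s|^\alpha,\qquad|\gamma_a(s)|\asymp|s|^\beta,\qquad\gamma_{a+1}(s)=o(|s|^\beta),
\]
and that $\gamma_a(s)>0$ for small $s>0$. Then $(U,V,L,a)$ has index $\alpha/\beta$.
\end{lemma}
\begin{proof}
The derivative at $0$ of the map $y\mapsto(y_1,R_1(y),\ldots,R_{M-1}(y))$ is the identity. Its local inverse defines $\gamma$ and gives $\|y-\gamma(y_1)\|\lesssim\|R(y)\|$. Consequently,
\[
|y_1|^\alpha\lesssim\|R(\gamma(y_1))\|\lesssim\|R(y)\|,\qquad
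|y_a|\lesssim|y_1|^\beta+\|R(y)\|\lesssim\|R(y)\|^{\beta/\alpha}.
\]
If $R(y)=0$, then $y_1=0$ and $y=\gamma(0)=0$. This proves (A). Condition (B) holds with $y^k=\gamma(1/k)$ for large $k$.
\end{proof}

\subsection{The smallest exponent of linear SDPs}\label{sec3.3}

The chain $y_{k+1}=y_k^2$, closed by $y_M^2=0$, is the standard example of a \L ojasiewicz exponent $2^M$; see \cite[Example 1]{BMN24}. A diagonal choice of $U$ realizes it in a program whose order is proportional to $M$. To reach order $O(\sqrt M)$, we let every entry of the product $U(y)V(y)$ perform one squaring. Cross terms then appear, and we arrange that each of them contains a variable that comes later in the chain. The index pattern is borrowed from Strassen's degeneration of matrix multiplication to independent scalar products \cite{Strassen87}.

\begin{theorem}\label{main}
Let $N,r\ge1$ be integers with $Nr\ge2$. There is a linear SDP of order $2N+2r+1$, with all coefficients in $\{0,\pm1\}$, which has a tilt-unique solution $x^*$ of exponent
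\[
\theta^*=\frac1{2^{Nr+1}+1}.
\]
Moreover, $x^*$ is nondegenerate, its multiplier has rank $r$, $\dim\widehat\Upsilon=1$, and $x(\cdot)$ is calm at every $v$ near $0$.
\end{theorem}
\begin{proof}
Put $M:=Nr$, $h:=N+r-1$ and $a:=1$. List the elements of $[N]\times[r]$ as $(i_k,j_k)$, $k\in[M]$, in such a way that $d_k:=i_k-j_k$ is nondecreasing. With $l_k:=i_k+j_k-1\in[h]$, define
\[
U(y):=\sum_{k=1}^My_ke_{i_k}e_{l_k}^\top,\qquad
V(y):=\sum_{k=1}^My_ke_{l_k}e_{j_k}^\top,\qquad
L(y):=\sum_{k=1}^{M-1}y_{k+1}e_{i_k}e_{j_k}^\top .
\]
Any two of $i_k,j_k,l_k$ determine $k$. Thus $\|V(y)\|=\|y\|$, and the program \eqref{model} has the stated order and coefficients. By Proposition \ref{transfer}, it is enough to show that the system has index $2^M$.

\medskip\noindent{\bf Step 1: to locate the cross terms.}
The $(i_k,j_k)$ entry of $R(y)$ is $y_{k+1}-q_k(y)$. Here $q_k(y)$ is the sum of $y_\mu y_\nu$ over all pairs $(\mu,\nu)$ with
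\[
i_\mu=i_k,\qquad j_\nu=j_k,\qquad l_\mu=l_\nu .
\]
For each such pair,
\[
d_\mu+d_\nu=(2i_k-l_\mu-1)+(l_\nu+1-2j_k)=2d_k .
\]
If $\mu\le k$ and $\nu\le k$, the ordering forces $d_\mu=d_\nu=d_k$, and hence $\mu=\nu=k$. So every term other than $y_k^2$ contains a factor $y_j$ with $j>k$. It follows that $q_M(y)=y_M^2$ and
\begin{equation}\label{cross}
|q_k(y)-y_k^2|\lesssim\|y\|\max_{j>k}|y_j|\qquad{\rm for}\ k\in[M-1].
\end{equation}

\noindent{\bf Step 2: to compute the index.}
Let $\gamma=\gamma(s)$ be the curve of Lemma \ref{chain}, with $s$ small. We show by descending induction that $\max_{j\ge k}|\gamma_j|=|\gamma_k|$. This is clear for $k=M$. Suppose that it holds for $k+1$. Since $\gamma_{k+1}=q_k(\gamma)$ and $\|\gamma\|$ is small, \eqref{cross} gives $|\gamma_{k+1}-\gamma_k^2|\le|\gamma_{k+1}|/2$. Hence
\[
\tfrac23\gamma_k^2\le|\gamma_{k+1}|\le2\gamma_k^2\le|\gamma_k|,
\]
which completes the induction. These inequalities and $\gamma_1=s$ yield $|\gamma_k(s)|\asymp|s|^{2^{k-1}}$ for all $k\in[M]$. In particular,
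\[
\|R(\gamma(s))\|=\gamma_M(s)^2\asymp|s|^{2^M}.
\]
Lemma \ref{chain} applies with $\alpha=2^M$ and $\beta=1$.
\end{proof}

\begin{remark}
{\bf(a)} For $N=r=2$, one admissible ordering gives
\[
U(y)V(y)=\begin{pmatrix}y_2&y_1&0\\0&y_4&y_3\end{pmatrix}
\begin{pmatrix}y_2&0\\y_4&y_1\\0&y_3\end{pmatrix}
=\begin{pmatrix}y_2^2+y_1y_4&y_1^2\\y_4^2&y_3^2+y_1y_4\end{pmatrix}.
\]
Along $\gamma$, the four coordinates have orders $s,s^2,s^4,s^8$, and the residual has order $s^{16}$. The program has order $9$ and exponent $1/33$.

\noindent{\bf(b)} In Theorem \ref{main}, the pointwise exponent of $x(\cdot)$ equals $1$ at every small tilt. The loss is due entirely to the growth of the calmness constants. Thus the pointwise exponents of all nearby problems together give no lower bound on $\theta^*$.
\end{remark}

We next show that these examples have the worst possible order.

\begin{theorem}\label{lower}
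Let $x^*$ be a tilt-unique solution of a strictly feasible linear SDP of order $n\ge3$.
\begin{itemize}
\item[(i)] We have $\theta^*\ge24^{-10n^2-15}$.
\item[(ii)] If $x^*$ is nondegenerate and its multiplier has rank $r$, then $m\le nr$ and $\theta^*\ge(8n)^{-6nr-15}$.
\end{itemize}
\end{theorem}
\begin{proof}
In both parts we apply Lemma \ref{loj} to the polynomials
\[
f_1:=\langle QQ^\top,g(x')\rangle\quad{\rm and}\quad f_2:=\|x'-x\|^2
\]
on a compact set $A$. At each point of $A$, we shall have $x,x'\in\Gamma$ and $g(x)Q=0$, and the tilt $c-\mathcal B^*(QQ^\top)$ will be small. If $f_1=0$ there, then $QQ^\top$ is a multiplier for both $x$ and $x'$ with this tilt. Tilt-uniqueness gives $x=x'$, so $f_2^\nu\lesssim f_1$ on $A$.

Now let $v,v'$ be small, let $x=x(v)$ and $x'=x(v')$, and let $S$ be a multiplier for $x$ and $v$. Suppose that $x,x'$ occur in a point of $A$ together with some $Q$ satisfying $QQ^\top\preceq S$. By \eqref{gapid} and the optimality of $x'$,
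\[
\|x'-x\|^{2\nu}\lesssim\langle S,g(x')\rangle=\langle c-v,x'-x\rangle\le\langle v'-v,x'-x\rangle .
\]
This gives $\theta^*\ge1/(2\nu)$. It remains to choose $A$ and $Q$.

\medskip\noindent{\bf(i)} For a small $\rho>0$, let $A$ consist of all $(x,x',P,P',Q)$ with $P,P',Q\in\mathbb R^{n\times n}$ and
\begin{gather*}
g(x)=PP^\top,\qquad g(x')=P'P'^\top,\qquad g(x)Q=0,\\
\|x-x^*\|^2\le1,\qquad\|x'-x^*\|^2\le1,\qquad c-\mathcal B^*(QQ^\top)\in[-\rho,\rho]^m .
\end{gather*}
By Lemma \ref{basic} (i), this set is compact and involves at most $5n^2$ variables. The choice $Q=S^{1/2}$ is admissible. All degrees are at most $3$, so we can take $\nu=24^{10n^2+14}$.

\medskip\noindent{\bf(ii)} Let the columns of $O\in\mathbb R^{n\times r}$ be an orthonormal basis of the range of $S^*$, and put $Q^*:=(S^*)^{1/2}O$. Then $Q^*(Q^*)^\top=S^*$. In the basis of Section \ref{sec2.2}, we have $Q^*=(0;Q^*_2)$. For the point $x_s$ in \eqref{xs}, the kernel of $g(x_s)$ is the range of
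\[
Q_s:=\begin{pmatrix}-g_{11}(x_s)^{-1}g_{12}(x_s)\\I\end{pmatrix}Q^*_2,
\]
and $Q_s\to Q^*$ as $s\downarrow0$. If $m>nr$, there is $w\ne0$ with $(\mathcal Bw)Q_s=0$. Then $x_s+\varepsilon w$ is feasible for all small $\varepsilon$, and all these points solve the problem with tilt $c-\mathcal B^*(Q_sQ_s^\top)$. For small $s$ this contradicts tilt-uniqueness. Hence $m\le nr$.

For a small $\rho>0$, let $A$ consist of all $(x,x',Q)$ with $Q\in\mathbb R^{n\times r}$ and
\[
x,x'\in\Gamma,\quad\|x-x^*\|^2\le1,\quad\|x'-x^*\|^2\le1,\quad g(x)Q=0,\quad\|Q-Q^*\|^2\le\rho .
\]
By Lemma \ref{basic} (i) and the uniqueness of $S^*$, we have $S\to S^*$ as $v\to0$. So $Q=S^{1/2}O$ is admissible for small $v$. There are at most $3nr$ variables, and $\Gamma$ is described by principal minors, which have degree at most $n$. We can therefore take $\nu=(8n)^{6nr+14}$.
\end{proof}

\begin{corollary}\label{worst}
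Let $\theta_n$ be the infimum of $\theta^*$ over the tilt-unique solutions of strictly feasible linear SDPs of order $n$. Let $\theta_{n,r}$ be the infimum over those solutions that are nondegenerate and have a multiplier of rank $r\ge1$. Then
\begin{align*}
24^{-10n^2-15}&\le\theta_n\le2^{-(n-2)^2/16}&&{\rm for}\ n\ge7,\\
(8n)^{-6nr-15}&\le\theta_{n,r}\le2^{-r(n-2r-2)/2}&&{\rm for}\ n\ge2r+5 .
\end{align*}
In particular, $\theta_n=2^{-\Theta(n^2)}$.
\end{corollary}
\begin{proof}
The lower bounds are Theorem \ref{lower}. For the upper bounds, put $k:=\lfloor(n-1)/2\rfloor\ge(n-2)/2$ and use Theorem \ref{main} with $N=k-r$. If $n$ is even, append a constant diagonal entry $1$ to $g$, which changes none of the stated properties. This gives the bound on $\theta_{n,r}$. For $\theta_n$, take $r=\lfloor k/2\rfloor$, so that $Nr\ge2$ and $Nr+1\ge k^2/4$.
\end{proof}

\subsection{The exponents attained by linear SDPs}\label{sec3.4}

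Under nondegeneracy, the interval $(1/3,1)$ is the only gap among the rational exponents.

\begin{theorem}\label{spectrum1}
The exponents of nondegenerate tilt-unique solutions of linear SDPs form exactly the set
\[
\{1\}\cup\big(\mathbb Q\cap(0,1/3]\big).
\]
Each value other than $1$ is attained with a multiplier of rank one, with $\dim\widehat\Upsilon=1$, and with $x(\cdot)$ calm at every $v$ near $0$.
\end{theorem}
\begin{proof}
By Lemma \ref{basic} (ii) and Theorem \ref{gap}, every exponent belongs to this set. The value $1$ is attained by $\min\{x\,|\,x\ge0\}$. In view of Proposition \ref{transfer}, it remains to find a system with $r=1$ for each rational index $\ell\ge1$.

For $\ell=1$, take $M=N=h=2$, $a=1$, $U=0$ and $V(y)=L(y)=y$. Condition (A) is clear, and (B) holds with $y^k=(1/k,0)$.

For $\ell=p/q$ with integers $p>q\ge1$, take $M=N=h=2p-1$ and $a=2q\le M-1$. Put
\[
U(y):=y_1I_M,\qquad V(y):=y,\qquad L(y):=(y_2,\ldots,y_M,0)^\top .
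\]
Then $R_k(y)=y_{k+1}-y_1y_k$, so $\gamma_k(s)=s^k$ and $\|R(\gamma(s))\|=|s|^{2p}$. By Lemma \ref{chain}, the index is $2p/(2q)=\ell$.
\end{proof}

The sufficient condition \eqref{kernel} needs only strict feasibility and a unique multiplier. Under these two assumptions the gap disappears, and the failure of \eqref{kernel} places no restriction on the exponent.

\begin{theorem}\label{spectrum2}
The exponents of tilt-unique solutions of strictly feasible linear SDPs form exactly the set $\mathbb Q\cap(0,1]$. Each value is attained at a solution that has a unique multiplier, of rank one, and satisfies $\dim\widehat\Upsilon=1$.
\end{theorem}
\begin{proof}
By Lemma \ref{basic} (ii), only the examples are needed. Given a rational $\theta\in(0,1]$, choose integers $p>q\ge1$ with $p\ge3$ and $p/q=1+1/(2\theta)$. Put
\[
\varrho:=2p/q-1=1+1/\theta\ge2 .
\]
The variable is $x=(\xi,t,\zeta)\in\mathbb R^p\times\mathbb R\times\mathbb R$. We abbreviate $z:=(\xi,t)$, $u:=\xi_q$ and $y:=\xi_p$, and we set $\xi_0:=1$. The program is to minimize $\zeta$ subject to $g(x):={\rm BlkDiag}(G_0,G_1,\ldots,G_{p-1})\succeq0$, where
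\[
G_0:=\begin{pmatrix}I_p&0&0&\xi\\0&u+t&0&y\\0&0&u-t&y\\ \xi^\top&y&y&\zeta\end{pmatrix},\qquad
G_k:=\begin{pmatrix}\xi_{k-1}&\xi_k\\ \xi_k&\xi_{k+1}\end{pmatrix}\quad{\rm for}\ k\in[p-1].
\]
The point $x^*=0$ is a solution. Taking $\xi_k=2^{k^2}$, $t=0$ and $\zeta$ large shows strict feasibility.

\medskip\noindent{\bf Step 1: to determine the multiplier.}
A matrix $S\succeq0$ is a multiplier for $x^*$ exactly when $\langle S,g(x)\rangle=\zeta$ for all $x$. Let $S_0,\ldots,S_{p-1}$ be the diagonal blocks of such an $S$. Setting $x=0$ shows that the first $p$ rows of $S$ vanish. Hence
\[
\langle S_0,G_0\rangle=\sigma_+(u+t)+\sigma_-(u-t)+\kappa y+\sigma_0\zeta,
\]
where $\sigma_+,\sigma_-,\sigma_0$ are the last three diagonal entries of $S_0$, and $\kappa$ is twice the sum of two entries in the rows of $\sigma_+$ and $\sigma_-$. Take $\xi_k=s^k$ with $s>0$, and $t=\zeta=0$. Then $G_k\succeq0$ for $k\ge1$, so $(\sigma_++\sigma_-)s^q+\kappa s^p\le0$. Letting $s\downarrow0$ gives $\sigma_\pm=0$, and then $\kappa=0$ because $S\succeq0$.

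It follows that $\sigma_0=1$ and that $\sum_{k\ge1}\langle S_k,G_k\rangle$ vanishes identically. Strict feasibility gives $S_k=0$ for $k\ge1$. Thus $S$ has a single nonzero diagonal entry, and the unique multiplier is $S^*=e_{p+3}e_{p+3}^\top$. The last column of $G_0$ shows that $\widehat\Upsilon$ is the $t$-axis.

\medskip\noindent{\bf Step 2: to describe the feasible set.}
At a feasible point we have $\xi\ge0$ and $|t|\le u$. If $u=0$, then $G_0\succeq0$ gives $t=y=0$, and the blocks $G_{p-1},\ldots,G_1$ give $\xi=0$. If $u>0$, the inequalities $\xi_k^2\le\xi_{k-1}\xi_{k+1}$ make all $\xi_k$ positive and the sequence $\log\xi_k$ convex. Since $\log\xi_0=0$, we obtain
\begin{equation}\label{power}
y\ge u^{p/q}.
\end{equation}
In this case $y>0$, and so $G_0\succeq0$ forces $|t|<u$. Consequently, $\Gamma$ is the epigraph of the closed convex function $F$ defined by $F(0)=0$ and
\begin{equation}\label{Fdef}
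F(z)=\|\xi\|^2+\frac{y^2}{u+t}+\frac{y^2}{u-t}\qquad{\rm if}\ |t|<u\ {\rm and}\ G_1,\ldots,G_{p-1}\succeq0,
\end{equation}
with $F=\infty$ elsewhere. Note that $F(z)\ge\|\xi\|^2\ge\|z\|^2/2$.

\medskip\noindent{\bf Step 3: to prove uniform convexity.}
We claim that for $z,z'\in{\rm dom}\,F$ near $0$,
\begin{equation}\label{midpoint}
\|z'-z\|^\varrho\lesssim F(z)+F(z')-2F\big(\tfrac{z+z'}2\big).
\end{equation}
The term $\|\xi\|^2$ contributes $\|\xi'-\xi\|^2/2$ to the right side. The two quotients are convex, with the convention $0/0=0$, so their contributions are nonnegative. This settles the case $|t'-t|\le2|u'-u|$, which includes the case where $z$ or $z'$ is $0$.

Now let $|t'-t|>2|u'-u|$, and assume by symmetry that $u\ge u'>0$. For $d,d'\in(0,2u]$,
\[
\frac{y^2}d+\frac{y'^2}{d'}-\frac{(y+y')^2}{d+d'}=\frac{(yd'-y'd)^2}{dd'(d+d')}\ge\frac{(yd'-y'd)^2}{16u^3}.
\]
Apply this with $(d,d')=(u\pm t,u'\pm t')$, and put $\delta_1:=yu'-y'u$ and $\delta_2:=yt'-y't$. The two quotients together contribute at least $(\delta_1^2+\delta_2^2)/(8u^3)$. Moreover,
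\[
2u^2(\delta_1^2+\delta_2^2)\ge(u\delta_2-t\delta_1)^2=y^2\big(u(t'-t)-t(u'-u)\big)^2\ge y^2u^2(t'-t)^2/4 .
\]
By \eqref{power}, their contribution is therefore at least $u^{\varrho-2}(t'-t)^2/64$. Since $|t'-t|\le2u$ and $\varrho\ge2$, this is at least a constant multiple of $|t'-t|^\varrho$. The claim follows.

\medskip\noindent{\bf Step 4: to compute the exponent.}
For a small tilt $v=(v_z,v_\zeta)$, put $b:=v_z/(1-v_\zeta)$. The solutions of the tilted problem are the points $(z,F(z))$ with $z$ a minimizer of $F-\langle b,\cdot\rangle$. Such minimizers exist and satisfy $\|z\|\le2\|b\|$. Let $z,z'$ be minimizers for $b,b'$. Comparing each with their midpoint gives
\[
F(z)+F(z')-2F\big(\tfrac{z+z'}2\big)\le\tfrac12\langle b'-b,z'-z\rangle .
\]
By \eqref{midpoint}, the minimizer $z(b)$ is unique and is H\"older continuous with exponent $1/(\varrho-1)=\theta$. The same holds for $F(z(b))=\langle b,z(b)\rangle-F^*(b)$, because the conjugate $F^*$ is finite and hence locally Lipschitz. So $x^*$ is $\theta$-tilt-stable.

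Finally, take $\xi_k=s^k$ with $s\downarrow0$, and put $z:=(\xi,0)$ and $\widetilde z:=(\xi,u/2)$. The expression in \eqref{Fdef} is smooth and convex on $\{|t|<u\}$. Its gradient at $z$ is
\[
b=\big(2\xi+4s^{p-q}e_p-2s^{2(p-q)}e_q,\ 0\big),
\]
which tends to $0$. Hence $z=z(b)$, and
\[
F(\widetilde z)-F(z)-\langle b,\widetilde z-z\rangle=\frac{2y^2}{3u}=\frac23u^\varrho .
\]
The feasible points $(z,F(z))$ and $(\widetilde z,F(\widetilde z))$ are at a distance of order $u$. Lemma \ref{flat} gives $\theta^*\le\theta$.
\end{proof}

\begin{remark}
Theorem \ref{spectrum1} shows that the hypothesis $\theta>1/3$ in Theorem \ref{gap} cannot be relaxed to $\theta\ge1/3$. Theorem \ref{spectrum2} shows that nondegeneracy there cannot be replaced by the assumptions of \cite[Theorem 3.2]{LPB24}, whatever threshold below $1$ is used. The case $\theta=1$ of Theorem \ref{spectrum2} also shows that the converse in \cite[Theorem 3.4]{LPB24} needs some hypothesis beyond strict feasibility and a unique multiplier.
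\end{remark}

\section{Conclusion}\label{sec4}

We have measured the stability that remains when the kernel condition of \cite{LPB24} fails and the solution is still unique under small tilts. For nondegenerate convex SDPs with $\mathcal C^4$ data, an exponent above $1/3$ already implies tilt stability. For linear SDPs, Theorems \ref{spectrum1} and \ref{spectrum2} give all attainable exponents, under nondegeneracy and under strict feasibility, respectively. By Corollary \ref{worst}, the smallest exponent of a strictly feasible linear SDP of order $n$ is $2^{-\Theta(n^2)}$, so Sturm's exponent has no version that is uniform over nearby objectives. Two quantitative questions are not settled here. The constants multiplying $n^2$ in our two bounds differ, and for $r\le n/4$ our bounds on $\log(1/\theta_{n,r})$ differ by a factor of order $\log n$.

\begin{thebibliography}{99}

\bibitem{BMN22} S. Basu and A. Mohammad-Nezhad, On the central path of semidefinite optimization: degree and worst-case convergence rate, SIAM J. Appl. Algebra Geom., 6 (2022); arXiv:2105.06630.

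\bibitem{BMN24} S. Basu and A. Mohammad-Nezhad, Improved effective \L ojasiewicz inequality and applications, Forum Math. Sigma, 12 (2024); numbering as in arXiv:2211.10034.

\bibitem{BGM19} M. Benko, H. Gfrerer and B. S. Mordukhovich, Characterizations of tilt-stable minimizers in second-order cone programming, SIAM J. Optim., 29 (2019), 3100--3130.

\bibitem{BCR98} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{BS00} J. F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.

\bibitem{CS08} Z. X. Chan and D. Sun, Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming, SIAM J. Optim., 19 (2008), 370--396.

\bibitem{CMS25} R. Chen, J. Ma and D. Sun, On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone, arXiv:2509.03977, 2025.

\bibitem{DSW25} C. Ding, E. Sarabi and S. Wang, Characterizations of tilt-stable local minimizers of a class of matrix optimization problems, arXiv:2503.03217, 2025.

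\bibitem{DL13} D. Drusvyatskiy and A. S. Lewis, Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential, SIAM J. Optim., 23 (2013), 256--267.

\bibitem{DW17} D. Drusvyatskiy and H. Wolkowicz, The many faces of degeneracy in conic optimization, Found. Trends Optim., 3 (2017); arXiv:1706.03705.

\bibitem{FS18} H. Fawzi and M. Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, SIAM J. Appl. Algebra Geom., 2 (2018), 126--139.

\bibitem{GM15} H. Gfrerer and B. S. Mordukhovich, Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions, SIAM J. Optim., 25 (2015), 2081--2119.

\bibitem{LPB24} Y. Liu, S. Pan and S. Bi, Tilt stability of a class of nonlinear semidefinite programs, arXiv:2412.16913, 2024.

\bibitem{MNR15} B. S. Mordukhovich, T. T. A. Nghia and R. T. Rockafellar, Full stability in finite-dimensional optimization, Math. Oper. Res., 40 (2015), 226--252.

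\bibitem{MTW25} B. S. Mordukhovich, P. Tang and C. Wang, Second-order characterizations of tilt stability in composite optimization, arXiv:2507.11253, 2025.

\bibitem{PT21} G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, arXiv:2103.00041, 2021.

\bibitem{PR98} R. A. Poliquin and R. T. Rockafellar, Tilt stability of a local minimum, SIAM J. Optim., 8 (1998), 287--299.

\bibitem{Rock70} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{Strassen87} V. Strassen, Relative bilinear complexity and matrix multiplication, J. Reine Angew. Math., 375/376 (1987), 406--443.

\bibitem{Sturm00} J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim., 10 (2000), 1228--1248.

\bibitem{Sun06} D. Sun, The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications, Math. Oper. Res., 31 (2006), 761--776.

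\bibitem{ZN15} X. Y. Zheng and K. F. Ng, H\"older stable minimizers, tilt stability, and H\"older metric regularity of subdifferentials, SIAM J. Optim., 25 (2015), 416--438.

\end{thebibliography}

\end{document}
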